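# Sequencing and Scheduling Independent Surgeries: No Polynomial Time Approximation Scheme under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We study the choice of a sequence and of scheduled starting times for $n$ surgeries that minimize expected waiting, idle time and overtime costs. The problem is known to be NP-hard when durations are correlated through scenarios. We prove that it is hard to approximate when the durations are independent bounded integers with explicitly given distributions.

With equal costs and no overtime, there is no polynomial time approximation scheme unless the Exponential Time Hypothesis (ETH) fails. With two waiting rates and numbers written in binary, approximation within some constant factor is NP-hard. If overtime is charged as well, so is approximation within $2^{\mathrm{poly}(n)}$.

We also give a quasi-polynomial approximation scheme for fixed equal costs, no overtime, durations of bounded range $B$, and positive probabilities at least $1/\mathrm{poly}(n)$. Under ETH, for a small constant $c$ and every large fixed $B$, the best running time for a factor $1+c/B$ on this class is $2^{(\log n)^{\Theta(B)}}$.

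## 2 Introduction

An operating room manager must order the day's surgeries and tell each patient when to be ready. Early appointments make patients wait, and late ones leave the room empty. Mancilla and Storer [1] attacked the joint decision by sample average approximation and a Benders' decomposition heuristic. They also showed that the finite scenario problem is NP-complete.

Their stated aim, however, is the infinite scenario problem, in which cost is an expectation over the true distributions. Their reduction uses perfectly correlated durations, so it does not apply to the usual model with independent surgeries. Their experiments even suggest that this model might be easy when costs are equal: sorting by variance comes closer to the best solution found as the number of scenarios grows. We therefore ask whether an efficient algorithm can always come within a factor $1+\varepsilon$ of the optimum for independent durations.

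Under standard complexity assumptions it cannot. Our results follow the cost structures tested in [1]. In every row the durations are independent bounded integers and the idle rate is 1.

| Waiting rates | Overtime | Result |
|---|---|---|
| One fixed rate | No | Some fixed factor $1+\varepsilon_0$ is unattainable in polynomial time under ETH (Theorem 3) |
| Two rates, numbers in binary | No | Some fixed factor $1+\varepsilon_0$ is NP-hard (Theorem 6) |
| Two rates, numbers in binary | Yes | The factor $2^{n^p}$ is NP-hard for every fixed $p$ (Theorem 7) |
| One fixed rate | No | Every fixed factor $1+\varepsilon$ is attainable in quasi-polynomial time if positive probabilities are at least $1/\mathrm{poly}(n)$ (Theorem 8) |

The main idea is that surgeries which rarely overrun can share a buffer. The buffer absorbs any one overrun, but two together may exceed it. By independence the probability of that event is a product, so the exponents of the two probabilities add. We use this sum to test two labels for equality. A large group of patients behind the buffer turns a failed test into a large cost. Deciding who shares a buffer then becomes a vertex cover problem.

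Section 3 reviews earlier work and Section 4 states the model. Section 5 proves the lower bounds, and Section 6 gives the approximation scheme. Section 7 discusses limitations and open questions. Two supporting proofs are in the appendices.

## 3 Literature Review

The related work falls into two groups: appointment sequencing, and the techniques behind our proofs.

The sequencing problem goes back to [2]. Sorting by variance performed best among the rules tested in [3], and [4] lists optimal sequencing as open. For a fixed sequence, independent integer durations and equal costs, [5] computes optimal starting times in time polynomial in $n$ and the largest duration. The difficulty in Theorem 3 therefore lies entirely in the sequence.

The closest hardness results are the NP-completeness of the scenario problem in [1] and the NP-hardness of a variant with fixed appointment intervals in [6]. The latter paper also shows that sorting by variance can be suboptimal, and [7] shows that no index rule is always optimal. On the positive side, [8] proves constant factor guarantees for sorting by variance under assumptions such as dilation ordering or a common location-scale family.

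In robust models, sorting by variance is optimal under conditions given in [9]. The interval model has an approximation scheme for a common idle rate [10] and is strongly NP-hard for job-dependent idle rates [11]. To our knowledge, no hardness of approximation has been published for the stochastic problem with independent durations.

Our reduction borrows several devices:

- Opposite inequalities are used to enforce an equality in vector packing [12].
- Long numbers are split across coordinates to obtain lower bounds for vector scheduling [13].
- Bounded degree structures are embedded in boundedly many dimensions in work on boxicity [14] and vector packing [15].
- Subexponential reductions show that quasi-polynomial approximation algorithms for games are essentially optimal [16].

Rounding distributions to few types, as our algorithm does, is standard in stochastic optimization; see [17]. What is new here is the realization of equality tests by independent overruns, and the use of ordinary equal-cost jobs to force the buffers on which the tests act.

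## 4 Problem Statement

There are $n$ jobs with independent nonnegative integer durations $Z_j$. The input lists every job separately, with its possible durations and their rational probabilities. A *solution* is a sequence together with scheduled starting times $t_1=0,t_2,\dots,t_n$. Once a sequence is chosen, we index jobs by position. The actual starting times are $S_1=0$ and $S_{j+1}=\max\{t_{j+1},S_j+Z_j\}$. The problem is

$$\text{minimize: }\ \sum_{j=1}^n w_j\,\mathbb E W_j+\sum_{j=1}^{n-1}\mathbb E I_j+c^l\,\mathbb E(S_n+Z_n-d)^+ . \tag{1}$$

We use a common idle rate, scaled to 1. Our lower bounds therefore also apply to the model of [1], which allows one idle rate per job.

**Parameters**

| | |
|---|---|
| $w_j$ | waiting rate of job $j$ |
| $c^l,\ d$ | overtime rate and integer length of the day |
| $b_j$ | smallest possible duration of job $j$ |
| $X_j=Z_j-b_j$ | *overrun* of job $j$ |
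| $B$ | *range*, an upper bound on all overruns |

**Variables**

| | |
|---|---|
| $W_j=S_j-t_j$ | waiting time in position $j$ |
| $I_j=S_{j+1}-S_j-Z_j$ | idle time after position $j$ |
| $y_j=t_j-\sum_{i<j}b_i$ | *level*, the total slack scheduled before position $j$ |
| $s_j=y_{j+1}-y_j$ | slack after position $j$ |

### 4.1 Properties of the formulation

Unrolling the recursion for $S_j$ gives

$$W_j=\max_{i\le j}\{X_i+\dots+X_{j-1}-(y_j-y_i)\}, \tag{2}$$

$$I_j=s_j-X_j+W_{j+1}-W_j,\qquad \sum_{j<n}I_j=y_n+W_n-\sum_{j<n}X_j. \tag{3}$$

Overtime equals the waiting time of a fictitious last job at level $d-\sum_j b_j$. By (2), each $W_j$ takes at most $n(nB+1)$ values. For fixed $B$, the cost of a given solution can thus be computed exactly in polynomial time.

Call a solution *normal* if its levels are integers with $0=y_1\le\dots\le y_n$. In a normal solution the total idle time is at most $y_n$. The next lemma is a form of the integrality property in [5]. Appendix A gives a short proof.

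**Lemma 1.** *For every solution there is a normal solution with the same sequence and no greater cost.*

## 5 Problem Complexity

We first treat equal costs. The two results for unequal costs then follow from the same construction. ETH [18] implies that 3-SAT with $\ell$ variables cannot be decided in time $2^{o(\ell)}$, and this is the form we use. We reduce from the following problem.

**Definition 2.** *Gap Vertex Cover: Given a triangle-free graph of maximum degree at most 3 with $N$ edges, and an integer $M$ with $M\le N\le 3M$, distinguish between two cases:*

- *some vertex cover has at most $M$ vertices;*
- *every vertex cover has more than $(1+\gamma)M$ vertices.*

This problem is NP-hard for some rational $\gamma\in(0,1]$. Indeed, such a gap is NP-hard for graphs of maximum degree 3 [19]. Instances with fewer than $M$ or more than $3M$ edges are trivial. In the others, replace each edge by a path of three edges. This removes all triangles and raises the minimum size of a cover by exactly the original number of edges. Raising $M$ by the same amount preserves the gap up to a factor of 4.

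Fix a rational $w>0$. Let $\mathcal I_B$ be the class of instances with all $w_j=w$, no overtime cost, independent durations in $\{1,\dots,B+1\}$, and all positive probabilities at least $n^{-3}$.

**Theorem 3.** *There is a constant $c>0$ with the following properties.*

*(a) Under ETH, for every fixed integer $B\ge1/c$, no algorithm finds a $(1+c/B)$-approximate solution on $\mathcal I_B$ in time $2^{O((\log n)^{cB})}$ times a polynomial in the input length. In particular, no polynomial time algorithm does.*

*(b) If the equal cost problem with independent durations has a polynomial time approximation scheme, then for every $\alpha>0$ every problem in NP can be decided in time $2^{O(\ell^\alpha)}$ on inputs of length $\ell$.*

### 5.1 The equality test

Fix an integer $k\ge1$ and put

$$R=\lceil N^{1/k}\rceil,\qquad q=78k,\qquad B=6q,\qquad m=7R,\qquad A=m(B+1).$$

For an integer $\rho\ge2$ to be chosen, put $H=\rho^A$ and $h=\rho^{2m}$. Throughout this section $N$ is large, and constants in $O(\cdot)$ may depend on $k$ and $w$.

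A *word* is an element of $\{0,\dots,R-1,*\}^q$. Two words *conflict* if they have different symbols, neither of them $*$, in some coordinate.

**Lemma 4.** *In polynomial time one can give each edge a word so that two distinct edges have conflicting words exactly when they have no common vertex.*

The proof is a coloring argument and appears in Appendix B.

A word $\sigma$ assigns an exponent $a_\sigma(x)$ to each overrun size $x\in\{1,\dots,B\}$. Set $a_\sigma(1)=2m$ and $a_\sigma(B)=A-1$. For each coordinate $r$ with $\sigma_r\ne *$, set

$$a_\sigma(2q+r)=m(2q+r)+2\sigma_r+1,\qquad a_\sigma(4q+1-r)=m(4q+1-r)-2\sigma_r .$$

All other exponents are $\infty$. We call the sizes $2q+1,\dots,4q$ *test sizes*. Note that $a_\sigma(x)\ge 2m+1$ for $x\ne1$.

The two test sizes of coordinate $r$ add up to $B+1$. If $\sigma_r,\tau_r\ne *$, then

$$a_\sigma(2q+r)+a_\tau(4q+1-r)=A+1+2(\sigma_r-\tau_r). \tag{4}$$

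Suppose size $x$ occurs with probability about $\rho^{-a(x)}$. By (4), two conflicting words overflow a buffer of length $B$ with probability at least about $\rho/H$. The next lemma shows that without a conflict the expected overflow is only of order $1/(\rho H)$.

**Lemma 5.** *Let $\sigma$ be a word, and let $J$ be a set of jobs with $\sum_{j\in J}\Pr(X_j=x)\le4\rho^{-a_\sigma(x)}$ for $1\le x\le B$. Then their total overrun $T$ satisfies*

$$\mathbb E(T-B)^+=O\!\left(\frac1{\rho H}\right).$$

*Proof.* Call a list of positive sizes *critical* if its sum exceeds $B$ but the sum of every proper sublist does not. A critical list has at most $B+1$ entries and sum at most $2B$. We show that its exponents add up to at least $A+1$, assuming as we may that all are finite.

If the list contains $B$, it has another entry, and the exponents add up to at least $A-1+2m$.

Otherwise it consists of ones and test sizes. Any three test sizes have sum at least $B+3$, so there are at most three of them. A test size $x$ has exponent at least $mx-2R$, and size 1 has exponent $2m$. If the list contains a 1, or has sum at least $B+2$, the exponents therefore add up to at least

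$$m(B+2)-6R=A+R\ge A+1.$$

The remaining lists consist of test sizes with sum exactly $B+1$. Such a list is the pair $2q+r,\ 4q+1-r$ for some $r$, and (4) gives $A+1$.

If $T>B$, some distinct jobs have overruns forming a critical list. For a fixed list, summing over the choices of jobs gives a total probability of at most $4^{B+1}\rho^{-A-1}$. Given one such choice, the conditional mean of $T$ is at most $2B+\mathbb ET=O(1)$. There are $O(1)$ critical lists, and the bound follows. □

### 5.2 The instance

Let $\delta=\gamma/10$ and $\eta=\delta^4/30$. Let $\rho$ be $N^4$ times the numerator of $w$.

A *cluster* with total rate $\Gamma$ and intensities $p(1),\dots,p(B)$ consists of $1/\mu$ identically distributed independent jobs. Each has waiting rate $\mu\Gamma$ and duration $1+X$, where $\Pr(X=x)=\mu p(x)$ for $x\ge1$ and $X=0$ otherwise. We call $\mu$ the *mass* of the job, so a cluster has total mass 1. There are two kinds of clusters.

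- **Fillers.** There are $M$ filler clusters, each of total rate $H$. Their only nonzero intensity is $p(B)=2/H$.
- **Edge jobs.** Each edge has one cluster of total rate $h$. If the edge has word $\sigma$, the intensities are $p(1)=2\eta/h$ and $p(x)=\rho^{-a_\sigma(x)}$ for $x\ge2$.

Take $\mu=w/\Gamma$. Then $1/\mu$ is an integer and every job has waiting rate $w$. The analysis uses only that $\mu\le1/\rho$ and that clusters of the same kind have the same $\mu$. Overruns are rare:

$$\zeta:=\sum_j\Pr(X_j>0)=O(N/\rho).$$

Intuitively, the fillers alone are best arranged in $M$ equal groups separated by buffers of length $B$. Edge jobs delay one another through overruns of size 1, so they should be spread over many levels. New levels cost too much idle time, and the edge jobs must use the fillers' buffers. The tests then allow only edges with a common vertex to share a buffer.

### 5.3 Proof of Theorem 3

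We show first that a small cover gives a cheap solution, and then that a cheap solution gives a small cover. Put $C_0=(2M-1)B$.

**Part 1.** *If there is a cover of at most $M$ vertices, some solution costs at most $C_0+3\eta N+o(1)$.*

Partition the edges into $M$ stars, some possibly empty. Group $i$ consists of one filler cluster followed by the clusters of the at most three edges of star $i$. Process the groups in order, with all of group $i$ at level $(i-1)B$. The idle time is at most $(M-1)B$.

Let $T_i$ be the total overrun of group $i$. The words of a star do not conflict, so they merge into one word $\sigma$ that contains all their symbols other than $*$. Group $i$ satisfies the hypothesis of Lemma 5 for this word.

A job's wait equals the wait of the first job of its group plus the overruns of earlier jobs in that group. The first term is at most $\sum_i(T_i-B)^+$, whose mean is $O(N/(\rho H))$. The waiting rates of all jobs add up to $O(NH)$. Hence the first term contributes $O(N^2/\rho)=o(1)$ to the cost.

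The second term has three sources within each group.

- *Fillers delay fillers.* There are at most $1/(2\mu^2)$ pairs, each costing $(2\mu B/H)(\mu H)$. The total is at most $B$.
- *Overruns of size 1 delay edge jobs.* For a star with $u\le3$ edges, the same count gives at most $\eta u^2\le3\eta u$.
- *Other overruns delay edge jobs.* Their total mean is $O(1/(\rho h))$, and the affected rates add up to at most $3h$. The cost is $O(1/\rho)$.

Summing over the groups gives $(M-1)B+MB+3\eta N+o(1)$, as required.

**Part 2.** *If some solution costs at most $C_0+4\eta N$, there is a cover of at most $(1+\gamma)M$ vertices.*

By Lemma 1 the solution may be taken normal. Let $L=y_n$. Let $f_y$ and $g_y$ be the total masses of fillers and of edge jobs at level $y$, both zero outside $\{0,\dots,L\}$. Define

$$F_t=f_{t+1}+\dots+f_{t+B}.$$

Then $F_t=0$ outside $-B\le t\le L-1$, and $\sum_tF_t=BM$.

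By (3), the expected idle time is at least $L-B\zeta$. To bound waiting, consider the events that $X_i=x>0$ and no other job overruns. They are disjoint, and each has probability at least $(1-\zeta)\Pr(X_i=x)$. On such an event, every later job $j$ waits at least $(x-(y_j-y_i))^+$.

Apart from the factor $1-\zeta$, a pair of fillers $i<j$ thus contributes $2\mu^2(B-(y_j-y_i))^+$. Exactly $(B-(y_j-y_i))^+$ of the windows $\{t+1,\dots,t+B\}$ contain both their levels. The filler pairs therefore contribute at least $\sum_tF_t^2-BM/\rho$. Likewise, overruns of size 1 among edge jobs at a common level contribute at least $\eta\sum_yg_y^2-\eta N/\rho$.

The cost is $O(N)$, so $L$ and both sums of squares are $O(N)$. As $\zeta N=o(1)$, the cost is at least

$$L+\sum_tF_t^2+\eta\sum_yg_y^2-o(1)=C_0+\sum_{t=-B}^{L-1}(F_t-1)^2+\eta\sum_yg_y^2-o(1).$$

For large $N$ it follows that

$$\sum_{t=-B}^{L-1}(F_t-1)^2\le5\eta N,\qquad \sum_yg_y^2\le5N. \tag{5}$$

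Call a level $y\in\{0,\dots,L\}$ *tight* if $F_y\ge1-\delta$. Level $L$ is not tight. By (5), at most $5\eta N/\delta^2+1\le6\eta N/\delta^2$ levels are not tight. By the Cauchy–Schwarz inequality, the mass of edge jobs at those levels is at most

$$\sqrt{(6\eta N/\delta^2)(5N)}=\delta N .$$

Hence all but at most $2\delta N$ edges have at least half of their mass at tight levels. For each such edge, choose a tight level holding at least $1/(2L)$ of its mass, and call it the edge's *home*.

*Claim 1: Two edges with the same home have a common vertex.*

Suppose not, and let $y$ be their home. By Lemma 4 their words $\sigma,\tau$ conflict, say with $\sigma_r<\tau_r$. Consider the events that exactly two jobs overrun, both at level $y$: a job of the first edge by $2q+r$, and a job of the second by $4q+1-r$. By (4), these disjoint events have total probability at least

$$(1-\zeta)\,\frac1{4L^2}\,\frac\rho H .$$

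On each of them, (2) shows that every filler at levels $y+1,\dots,y+B$ waits at least one unit. Those fillers have total rate $HF_y\ge(1-\delta)H$. The cost is then at least a constant times $\rho/L^2$, which is at least of order $N^2$. This contradicts the bound $O(N)$.

*Claim 2: There are at most $M/(1-2\delta)$ different homes.*

Let $y$ be a home, and put $\phi=f_{y+1}+\dots+f_{y+B-1}$. With probability at least $(1-\zeta)\rho/(2LH)$, an edge job at level $y$ overruns by $B$. Every filler counted in $\phi$ then waits. The cost is thus at least $(1-\zeta)\rho\phi/(2L)$, which forces $\phi=O(N^2/\rho)\le\delta$. Since $y$ is tight, $f_{y+B}\ge1-2\delta$. The total filler mass is $M$, and the claim follows.

In a triangle-free graph, pairwise meeting edges all contain one vertex. Take such a vertex for each home, and one endpoint of each edge without a home. This is a cover of size at most

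$$\frac M{1-2\delta}+2\delta N\le(1+4\delta)M+6\delta M=(1+\gamma)M .$$

**The gap and the size.** For large $N$, the optimum is at most $C_0+3.5\eta N$ in the first case of Definition 2. It exceeds $C_0+4\eta N$ in the second. Since $C_0+3.5\eta N\le2.5BN$, evaluating any solution within a factor

$$1+\frac{\eta}{5B}$$

of optimal decides Gap Vertex Cover.

The number of jobs satisfies $H/w\le n=O(NH)$, so

$$\log n=O(N^{1/k}\log N). \tag{6}$$

Every positive probability is at least a constant times $H^{-2}$, and hence at least $n^{-3}$ for large $N$. The instance lies in $\mathcal I_{468k}$ and can be written down in time polynomial in $n$. Statement (b) follows from (6), because $k$ can be any constant.

For (a), let $C\ge1$ be a constant such that 3-SAT with $\ell$ variables reduces to Gap Vertex Cover with $N\le\ell^C$. Put

$$c=\min\{\eta/5,\ 1/(1872C)\}.$$

Given a range $B\ge1/c$, use the construction with $k=\lfloor B/468\rfloor$. The instance belongs to $\mathcal I_B$, and its gap is at least $1+c/B$. Also $1\le cB\le k/(2C)$. By (6),

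$$(\log n)^{cB}\le\sqrt\ell\,(\log\ell)^{O(1)}=o(\ell).$$

An algorithm as in (a) would therefore decide 3-SAT in time $2^{o(\ell)}$. □

### 5.4 Unequal costs

The instance above is large only because a high total waiting rate is assembled from many jobs. Unequal rates remove this need.

**Theorem 6.** *There is a constant $\varepsilon_0>0$ such that approximating (1) within $1+\varepsilon_0$ is NP-hard. This holds for independent durations in $\{1,\dots,469\}$, two distinct waiting rates and no overtime cost, with rates and probabilities written in binary.*

*Proof.* Use the same construction with $k=1$, $\rho=N^4$, and $\mu=1/\rho$ in every cluster. There are $(M+N)\rho$ jobs, and their waiting rates are $H/\rho$ and $h/\rho$. All numbers have $O(N\log N)$ bits, so the reduction is polynomial. Parts 1 and 2 apply unchanged and give $\varepsilon_0=\eta/2340$. □

With overtime, the length of the day limits the total slack. A failed test can then no longer be repaired cheaply by enlarging a buffer.

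**Theorem 7.** *For every fixed integer $p\ge1$, approximating (1) within $2^{n^p}$ is NP-hard. This holds for independent durations in $\{1,\dots,469\}$, two distinct waiting rates and an overtime cost, with rates and probabilities written in binary.*

*Proof.* Take $k=1$, $n=M+N$ and $\rho=2^{n^{p+1}}$. All numbers below have polynomially many bits, and all durations have the form $1+X$.

- There are $M$ *anchor* jobs of rate $H$. An anchor overruns by $B$ with probability $\rho/H$, and otherwise not at all.
- Each edge has one job of rate 1. If its word is $\sigma$, then $\Pr(X=x)=\rho^{-a_\sigma(x)}$ for $x\ge1$.

Set $c^l=H$ and $d=n+MB$. Overtime then acts as a fictitious last anchor at level $MB$.

Suppose there is a cover of at most $M$ vertices. Put one anchor at each level $0,B,\dots,(M-1)B$, followed by the jobs of one star. Idle time and delays within groups cost $O(n)$, since each anchor is first in its group. By Lemma 5, delays carried between groups, including overtime, cost $O(n^2/\rho)$. The optimum is $O(n)$.

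Conversely, suppose a normal solution costs less than $\rho$. Every job overruns by $B$ with probability $\rho/H$. By (2), every job must therefore be at least $B$ levels below each anchor that follows it, including the fictitious one. This forces the real anchors onto the levels $0,B,\dots,(M-1)B$. It also forces every edge job onto one of those levels.

Two conflicting edge jobs at the same level would delay the anchor $B$ levels higher with probability at least $\rho/H$, by (4). That alone would cost $\rho$. So the edges at each level form a star, and there is a cover of at most $M$ vertices.

The optimum is thus $O(n)$ in the first case of Definition 2 and at least $\rho$ in the second. For large $n$ the ratio exceeds $2^{n^p}$. □

## 6 Proposed Solution Methodology

We now show that the exponent in Theorem 3(a) has the right order. In this section all waiting rates equal a fixed $w>0$, there is no overtime cost, and constants depend only on $w$.

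**Theorem 8.** *Under these costs, suppose the durations are independent integers of range $B\ge1$, and every positive probability is at least $1/Q$, where $n,Q\ge2$. For rational $0<\varepsilon\le1$, put $\lambda=\lceil\log_2(nQB/\varepsilon)\rceil$. A $(1+\varepsilon)$-approximate solution can be found deterministically in time*

$$2^{(B\lambda/\varepsilon)^{O(B)}}$$

*times a polynomial in the input length.*

On $\mathcal I_B$ with $\varepsilon=c/B$, this bound is $2^{(\log n)^{O(B)}}$, matching Theorem 3(a). It also explains why that theorem assumes more than P $\ne$ NP. For fixed $B$, an NP-hard constant gap on $\mathcal I_B$ would put NP in quasi-polynomial time.

### 6.1 Proposed Algorithm

The algorithm divides the jobs into blocks with limited total uncertainty and separates the blocks by buffers. For a sufficiently large constant $C$, put

$$\Lambda=\left\lceil\frac{CB^2\lambda}{\varepsilon^2}\right\rceil,\qquad U=\lceil\varepsilon\Lambda\rceil,\qquad \theta=\frac{\varepsilon}{4(B+1)\Lambda},\qquad D=n(U+B)+wn^2B .$$

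A normal solution whose slacks are all at most $U+B$ costs at most $D$ in every outcome.

Let $m_j$ be a most likely value of $X_j$, and let $\pi_j=\Pr(X_j\ne m_j)$. Round the probability of every other possible value down to a power of $1/(1+\theta)$, and give the excess to $m_j$. Let $\pi'_j$ be the resulting value of $\pi_j$, so that $\pi'_j\le\pi_j\le(1+\theta)\pi'_j$. The *type* of a job consists of $m_j$ and its rounded overrun distribution.

A *block* is a set $J$ of jobs with $\sum_{j\in J}\pi'_j\le\Lambda$. A *plan* for $J$ is an order together with integer slacks in $\{0,\dots,U+B\}$ between consecutive jobs. To evaluate a plan, start with zero wait and accumulate waiting and idle costs. If a wait ever exceeds $U$, add the penalty $D$ and stop. The result is always at most $2D$. Let $V$ and $V'$ denote its mean under the true and the rounded distributions.

The steps are as follows.

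1. If at most one job is random, put it last and return a solution of cost zero.
2. Round the distributions and count the jobs of each type.
3. For every vector of type counts that describes a block, find a plan minimizing $V'$ up to an additive error $O(\varepsilon/(nQ))$.
4. Partition the jobs into some number $\nu$ of blocks, minimizing the sum of the computed plan values plus $(\nu-1)(U+B)$.
5. Concatenate the plans, with slack $U+B$ between blocks.

### 6.2 Accuracy of the algorithm

Let OPT be the optimal cost. Let $\mathrm{opt}(J)$ be the optimal cost of the jobs in $J$ run as a separate session.

In a normal solution, (3) gives

$$\pi_j\le\mathbb E|X_j-s_j|\le\mathbb E(I_j+W_j+W_{j+1})\qquad(j<n).$$

If step 1 does not apply, some random job is not last. Summing over $j<n$ yields

$$\mathrm{OPT}\ge\min\{1,w/2\}\cdot\max\Big\{\frac1Q,\ \sum_j\pi_j-1\Big\}. \tag{7}$$

**Lemma 9.** *There is a partition into blocks $J_1,\dots,J_\nu$ with*

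$$\sum_i\mathrm{opt}(J_i)+(\nu-1)(U+B)\le(1+O(\varepsilon))\,\mathrm{OPT}.$$

*Proof.* If $\sum_j\pi'_j\le\Lambda$, use one block. Otherwise take an optimal normal solution, and lay out consecutive intervals of lengths $\pi'_j$ in its order. Place a uniformly shifted grid of spacing $\Lambda-1$ on the line. Cut the sequence after each job whose interval contains a grid point.

Every piece is a block, and a cut follows job $j$ with probability at most $\pi'_j/(\Lambda-1)$. By (7), the mean of $(\nu-1)(U+B)$ is $O(\varepsilon)\sum_j\pi_j=O(\varepsilon)\mathrm{OPT}$.

Now restart each piece with zero wait, keeping its slacks. No wait increases. By (3), the idle time within a piece increases by at most the original wait of its first job. The mean total increase is at most

$$\frac{1}{\Lambda-1}\sum_j\mathbb EW_j=O(\varepsilon)\mathrm{OPT}.$$

Some shift of the grid therefore gives the claim. □

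**Lemma 10.** *Every block $J$ has a plan with $V\le\mathrm{opt}(J)+\varepsilon/(nQ)$.*

*Proof.* Take an optimal normal solution for $J$. Let $\mathcal G$ be the event that every sum of consecutive overruns is within $U/2$ of its mean. The variances add up to at most $B^2\sum_{j\in J}\pi_j\le2B^2\Lambda$. Bernstein's inequality gives

$$\Pr(\mathcal G^c)\le2n^2e^{-\varepsilon^2\Lambda/(20B^2)}\le2n^2e^{-C\lambda/20}.$$

For large $C$ this is smaller than both $\varepsilon/(2nQD)$ and $w/(wn+w+1)$.

Suppose we postpone only the appointment in position $j\ge2$ by one unit. This saves $w$ when $W_j\ge1$, and costs at most $wn+1$ when $W_j=0$. Optimality therefore implies

$$\Pr(W_j=0)\ge \frac{w}{wn+w+1}.$$

So $W_j=0$ for some outcome in $\mathcal G$. By (2), the values of $W_j$ at two outcomes in $\mathcal G$ differ by at most $U$. Hence every wait is at most $U$ throughout $\mathcal G$.

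Reduce each slack exceeding $U+B$ to $U+B$. On $\mathcal G$ this changes no wait and adds no idle time. The resulting plan has $V\le\mathrm{opt}(J)+2D\Pr(\mathcal G^c)$. □

**Lemma 11.** *Every plan satisfies $V'\le e^\varepsilon V$ and $V\le e^\varepsilon V'+\varepsilon/(nQ)$.*

*Proof.* The probability of $m_j$ is at least $1/(B+1)$, and rounding raises it by at most $\theta\pi'_j$. No other probability rises. The probability of any outcome of the block thus grows by a factor of at most $e^{(B+1)\theta\Lambda}\le e^\varepsilon$. This proves the first inequality.

If at most $4\Lambda$ jobs have $X_j\ne m_j$, the probability of the outcome shrinks by a factor of at most $(1+\theta)^{4\Lambda}\le e^\varepsilon$. The expected number of such jobs is at most $2\Lambda$. By Chernoff's bound, all other outcomes have total probability at most $e^{-2\Lambda/3}$. For large $C$ they contribute at most $\varepsilon/(nQ)$ to $V$. □

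We can now bound the cost of the output. If no plan incurs its penalty, every block in the concatenation starts with zero wait, and each junction adds at most $U+B$ idle time. If some plan does incur it, that penalty covers the cost of the whole session. The expected cost is therefore at most the sum of the values $V$ plus $(\nu-1)(U+B)$.

Lemmas 9 and 10 provide blocks and plans for which this quantity is at most $(1+O(\varepsilon))\mathrm{OPT}+\varepsilon/Q$. Steps 3 and 4 minimize its rounded counterpart up to $O(\varepsilon/Q)$. Applying Lemma 11 in both directions, the output costs at most

$$(1+O(\varepsilon))\mathrm{OPT}+O(\varepsilon/Q).$$

By (7) this is $(1+O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ by a constant gives the guarantee of Theorem 8.

### 6.3 The dynamic programs

The number of types is

$$\tau\le(B+1)\,\big(O(\lambda/\theta)\big)^B=(B\lambda/\varepsilon)^{O(B)}.$$

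In step 3, a state records the type counts used so far and a vector $(p_0,\dots,p_U)$. Here $p_u$ is the probability that no penalty has occurred and the next job waits $u$ units. Choosing that job's type and the slack after it multiplies the vector by a substochastic matrix. It also adds a cost that is linear in the vector, with coefficients at most $2D$. The last job of a block contributes only its waiting cost.

After each transition, round the entries down to multiples of

$$\xi=\frac{\varepsilon}{2n^3QD(U+1)}.$$

Substochastic matrices do not enlarge $\ell_1$ errors, so the accumulated error in the vector is at most $n(U+1)\xi$. The error in the value of any plan is at most $\varepsilon/(nQ)$.

Step 3 is thus a shortest path computation on at most $(n+1)^\tau(1+1/\xi)^{U+1}$ states. Step 4 is a dynamic program over count vectors, with at most $(n+1)^{2\tau}$ transitions. Since $\log(1/\xi)=O(\lambda)$, both run within the stated time. This completes the proof of Theorem 8. □

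## 7 Conclusions

The difficulty of sequencing and scheduling an operating room does not come only from correlated or sampled scenarios. Under ETH it persists, even for approximation, with independent bounded durations and unit waiting and idle costs. No polynomial time sequencing rule can then be arbitrarily close to optimal on all instances. Unequal waiting rates give a constant gap under P $\ne$ NP, and adding overtime makes the gap exponential. For equal costs without overtime, bounded range and inverse polynomial probabilities, our scheme matches the lower bound up to a constant factor in the exponent of $\log n$.

These are worst-case statements. The constants in Theorems 3 and 6 are small, and the equal cost instances are long sessions with rare overruns. Theorems 6 and 7 use exponentially large rates and exponentially small probabilities. The results therefore do not conflict with the good performance of simple rules on typical data.

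Two questions are left unresolved for equal costs and arbitrary independent distributions. One is whether a constant factor is attainable in polynomial time. The other is whether a quasi-polynomial scheme exists without a bound on the range.

## 8 Appendix A: Proof of Lemma 1

Write

$$Y_j=y_j+W_j=\max_{i\le j}\{y_i+X_i+\dots+X_{j-1}\}.$$

Overruns are nonnegative, so replacing each $y_j$ by $\max_{i\le j}y_i$ changes no $Y_j$. Idle time and overtime stay the same, and no wait increases. The levels are now nondecreasing.

Next draw one number $u$ uniformly from $[0,1)$ and replace every $y_j$ by $\lfloor y_j+u\rfloor$. The map $z\mapsto\lfloor z+u\rfloor$ is monotone, fixes integers, and commutes with maxima and with adding integers. Its mean over $u$ is $z$.

In each outcome, this map is applied to every $Y_j$ and to $\max\{S_n+Z_n,d\}$. By (3), the cost is an affine function of these quantities and of the levels. Its mean over $u$ is therefore unchanged, and some $u$ gives a normal solution of no greater cost. □

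A normal solution costs at least $y_n-nB$, so only finitely many need to be considered. In particular, an optimal solution exists.

## 9 Appendix B: Proof of Lemma 4

Color the edges so that two distinct edges get different colors whenever they meet, or both meet a third edge. Each edge is constrained by at most $4+8$ others, so a greedy coloring uses at most 13 colors.

Consider one of the $\binom{13}2=78$ pairs of colors. Among the edges with these two colors, each edge meets at most one other. They therefore split into classes, each a single edge or two edges that meet, and edges in different classes are disjoint.

Number the classes with distinct integers from $\{0,\dots,N-1\}$, and reserve $k$ coordinates for this pair of colors. An edge with one of the two colors writes its class number there as $k$ digits in base $R$. Every other edge writes $*$ in these coordinates.

Two edges that meet have different colors. They both have digits only in the coordinates of that pair of colors, and there they belong to the same class. Their words do not conflict.

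For two disjoint edges, choose a pair of colors that includes the color of each. The edges lie in different classes for this pair, so some digit differs and their words conflict. □
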